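# A Zero–One Law for the Small-Ball Assumptions of the Kernel Conditional Hazard Estimator with Curves Driven by a Scalar AR(1) Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limit theorems for kernel estimators with quasi-associated functional data are motivated by autoregressions that are not mixing. A recent theorem for the conditional hazard function also assumes that ratios of small-ball probabilities converge, and that two observations fall in the same small ball with probability at most a constant times its squared mass, uniformly in the lag. We ask whether a non-mixing autoregression can meet these assumptions. Let the covariate be a $C^1$ embedding of a stationary scalar AR(1) process with nonzero coefficient and nonconstant square-integrable innovations. We prove that the set of curves at which both assumptions hold has probability zero or one. It has probability one exactly when some multi-step forecast error has an absolutely continuous component, and the process is then geometrically $\beta$-mixing. If the marginal law has a density, the same law holds for the joint assumption alone, and extends to finite-dimensional autoregressions with an invertible coefficient matrix. In the scalar case the joint bound always holds at almost every curve with an extra factor $\log^{1+\eta}(1/\theta)$, where $\theta$ is the radius, and $\eta>0$ cannot in general be replaced by zero. We also construct a non-mixing quasi-associated design, from the sum of two autoregressions, that satisfies both assumptions.

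**Keywords:** kernel method; conditional hazard function; quasi-associated functional data; small-ball probability; non-mixing autoregression

**MSC:** 60G10; 62G20; 62M10; 28A80

## 1. Introduction

Kernel methods for curves replace assumptions on densities by assumptions on the probabilities of small balls. Ferraty and Vieu [2] developed this approach for independent and strongly mixing samples. Ferraty, Mas and Vieu [3] obtained exact asymptotic constants by requiring ratios of small-ball probabilities to converge.

Mixing excludes some very simple models. Andrews [4] showed that a first-order autoregression with Bernoulli innovations need not be strongly mixing. Such examples are a standard motivation for covariance-based conditions, among them the weak dependence of Doukhan and Louhichi [5] and the quasi-association of Bulinski and Suquet [6]. Douge [7] studied kernel regression for quasi-associated Hilbertian processes.

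Regarding the hazard function, Belguerna et al. [1] state a central limit theorem for the kernel estimator under quasi-association. They assume the ratio condition of [3], called $(H_1)$, and a bound on joint small-ball probabilities, called $(H_6)$. They illustrate the theorem with curves driven by a non-mixing autoregression with coefficient $0.1$ and binomial innovations.

This study asks which autoregressive designs satisfy those two assumptions. For scalar AR(1) designs we give a complete answer up to null sets. The assumptions hold on a set of curves of positive probability if and only if some multi-step forecast error is nonsingular. This is the classical sufficient condition for mixing of Athreya and Pantula [8]. Hence every non-mixing design in this class violates the assumptions at almost every curve. We also measure the size of the violation and give a non-mixing design outside the class that satisfies the assumptions.

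It is classical that an ergodic aperiodic Markov chain with joint densities is $\beta$-mixing; see Bradley [9]. That fact does not apply here, because $(H_6)$ only concerns shrinking neighborhoods of points of the diagonal. The closest earlier work concerns recurrence. Chernick [10] found clustering of extremes in autoregressions with uniform marginals, and Freitas, Freitas and Todd [11] related such clustering to periodic points. Chang, Wu and Wu [12] obtained almost-everywhere recurrence rates on separated self-similar sets, and Baker and Koivusalo [13] studied overlapping systems.

We take the use of periodic points from this literature. Our main theorem allows every coefficient, arbitrary overlaps and singular continuous innovations, and it runs in the opposite direction: it deduces smoothness of the transition law from the absence of clustering. Two steps adapt classical arguments, namely the blow-up proof of Marstrand's density theorem [14, Chapter 14] and the Pisot–Salem argument on Fourier transforms of infinite convolutions [15] (see also Watanabe [16]).

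Section 2 describes the model, and Section 3 contains the assumptions and main results. Section 4 treats confidence bounds and simulation designs. Section 5 lists open questions. The remaining proofs are in Appendices A and B.

## 2. The Model

Let $\mathcal H$ be a separable Hilbert space with distance $d$ and open balls $B(s,\theta)$. Let $(S_k,T_k)$ be a stationary sequence in $\mathcal H\times\mathbb R$. Write $G^s$, $g^s$ and $\lambda^s=g^s/(1-G^s)$ for the conditional distribution, density and hazard functions of $T_0$ given $S_0=s$. With $K_i=K(d(s,S_i)/\theta_K)$, the kernel estimator is $\widehat\lambda^s=\widehat g^s/(1-\widehat G^s)$, where

$$\widehat G^s(t)=\frac{\sum_{i=1}^nK_i\,H((t-T_i)/\theta_H)}{\sum_{i=1}^nK_i},\qquad \widehat g^s(t)=\frac{\sum_{i=1}^nK_i\,H'((t-T_i)/\theta_H)}{\theta_H\sum_{i=1}^nK_i}.$$

**Definition 1.** *An autoregressive design of dimension $p$ is a sequence $S_k=F(W_k)$, where $(W_k)_{k\in\mathbb Z}$ is the stationary solution in $\mathbb R^p$ of*

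$$W_k=AW_{k-1}+\varepsilon_k .$$

*The matrix $A$ is invertible with spectral radius less than one. The $\varepsilon_k$ are i.i.d., square-integrable and not constant. The map $F:\mathbb R^p\to\mathcal H$ is a $C^1$ embedding, that is, a $C^1$ homeomorphism onto its image with injective derivative. The design is scalar if $p=1$, and we then write $A=\rho$.*

Let $\nu$ be the law of $W_0$ and $\Sigma$ its support. "Almost every curve" means $s=F(w)$ for $\nu$-almost every $w$. Open and closed Euclidean balls are denoted by $b(w,r)$ and $\bar b(w,r)$.

Put $D_w(\theta)=F^{-1}(B(F(w),\theta))$. For each $w$ there are $c>0$ and $\Lambda\ge1$ such that, for small $\theta$,

$$b(w,c\theta)\subset D_w(\theta)\subset b(w,\Lambda c\theta).\tag{1}$$

If $p=1$, the derivative of $\|F(x)-F(w)\|^2$ is $2(x-w)(\|F'(w)\|^2+o(1))$ as $x\to w$. For small $\theta$, the set $D_w(\theta)$ is therefore an interval with endpoints $w\pm(1+o(1))\theta/\|F'(w)\|$, and we take $\Lambda=2$.

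Define

$$Z_k=W_k-A^kW_0=\sum_{j=0}^{k-1}A^j\varepsilon_{k-j},\qquad Y_k=(\mathrm{Id}-A^k)^{-1}Z_k .$$

Up to centering, $Z_k$ is the $k$-step forecast error. The point $Y_k$ is the starting value that the innovations $\varepsilon_1,\dots,\varepsilon_k$ would return to itself. It is independent of $W_0$, and

$$W_k-Y_k=A^k(W_0-Y_k).\tag{2}$$

Let $\pi_k$ be the law of $Y_k$. Then $\pi_k\to\nu$ weakly. Moreover $\pi_k(\Sigma)=1$: for $z$ in the support of $Z_k$, the map $x\mapsto z+A^kx$ preserves $\Sigma$, and its iterates converge to its fixed point.

## 3. Main Results

### 3.1. Assumptions

For $s\in F(\Sigma)$ put

$$\phi_s(\theta)=\mathbb P(S_0\in B(s,\theta)),\qquad R_s(\theta)=\sup_{k\ge1}\frac{\mathbb P(S_0\in B(s,\theta),\,S_k\in B(s,\theta))}{\phi_s(\theta)^2}.$$

We keep the numbering of [1].

$(H_1)$ The limit $\beta_s(u)=\lim_{\theta\to0}\phi_s(u\theta)/\phi_s(\theta)$ exists for every $u\in(0,1]$.

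$(H_5)$ In some orthonormal basis, $(S_k,T_k)$ is quasi-associated in the sense of [6,7], and the sum of the absolute covariances between all coordinates of $(S_0,T_0)$ and of $(S_k,T_k)$ decreases exponentially in $k$.

$(H_6)$ $R_s(\theta)=O(1)$ as $\theta\to0$.

We compare them with the following nonsingularity condition.

$(N)$ For some $k$, the law of $Z_k$ has a nonzero absolutely continuous component.

### 3.2. Comments on the Assumptions

In [1], $(H_1)$ also requires $\phi_s$ to be differentiable at zero. We omit this requirement, which strengthens our negative results. Where we verify $(H_1)$, we obtain $\phi_s(\theta)\sim C\theta^p$, so differentiability holds too. Our $(H_6)$ is the upper bound used in the proofs of [1]. Its constant may depend arbitrarily on $s$. The sets on which $(H_1)$ and $(H_6)$ hold are Borel, since rational values of $\theta$ and $u$ suffice to define them.

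Condition $(N)$ fails for all discrete innovations, even when $\nu$ has a smooth density. When $\nu$ has a density, inequality (4) below shows that the bound in $(H_6)$ holds almost everywhere for each fixed lag. The obstruction then comes entirely from uniformity in the lag.

Below, $C$ denotes a finite constant and $q$ a constant in $(0,1)$. Both may change from line to line.

### 3.3. Main Results

#### 3.3.1. The Zero–One Law

**Theorem 1.** *For a scalar autoregressive design, the following statements are equivalent.*

*(i) $(H_1)$ and $(H_6)$ both hold on a set of curves of positive probability.*

*(ii) $(H_1)$ and $(H_6)$ both hold at almost every curve.*

*(iii) Condition $(N)$ holds.*

*When they hold, $(S_k)$ is geometrically $\beta$-mixing. In particular, if $(S_k)$ is not strongly mixing, then at almost every curve at least one of $(H_1)$ and $(H_6)$ fails.*

**Proof of Theorem 1.** For integers $M\ge1$ define

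$$E_M=\{w\in\Sigma:\ \pi_k(b(w,r))\le M\,\nu(\bar b(w,Mr))\ \text{ for all }k\ge M,\ 0<r\le1/M\}.$$

We use six lemmas, proved in Appendix A. Lemmas 1, 4(a) and 6 hold in every dimension $p$.

**Lemma 1.** *Let $w\in\Sigma$ and $s=F(w)$. There are $k_0$ and $L$ such that, for small $r$ and $\theta$,*

$$\pi_k(b(w,r))\le R_s(2r/c)\,\nu(b(w,2\Lambda r)),\qquad k\ge k_0,\tag{3}$$

$$\mathbb P(S_0\in B(s,\theta),\,S_k\in B(s,\theta))\le\phi_s(\theta)\,\pi_k(b(w,L\theta)),\qquad k\ge1.\tag{4}$$

*Consequently, $(H_6)$ at $s$ implies $w\in\bigcup_ME_M$. Each $E_M$ is closed, and for $k\ge M$ the restriction of $\pi_k$ to $E_M$ is absolutely continuous with respect to $\nu$.*

**Lemma 2.** *Let $p=1$ and $Q(r)=\sup_x\nu(\bar b(x,r))$. Then $Q(r)\le Cr^\gamma$ for some $\gamma>0$. Moreover, uniformly over intervals $D$,*

$$|\mathrm{Cov}(\mathbf 1_D(W_0),\mathbf 1_D(W_k))|\le Cq^k .$$

**Lemma 3.** *Let $p=1$. For $\nu$-almost every $w$ such that $(H_1)$ holds at $F(w)$, and for every $M$,*

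$$\limsup_{r\to0}\frac{\nu(\bar b(w,Mr))}{\min\{\nu((w-r,w)),\,\nu((w,w+r))\}}<\infty.\tag{5}$$

**Lemma 4.** *Suppose that either (a) $\nu$ has a density and $\nu(E_M)>0$, or (b) $p=1$ and (5) holds on a subset of $E_M$ of positive $\nu$-measure. Then $\pi_k(E_M)>0$ for all large $k$.*

**Lemma 5.** *Let $p=1$. If some $\pi_k$ is not singular with respect to $\nu$, then $(N)$ holds.*

**Lemma 6.** *Under $(N)$, the sequence $(W_k)$ is geometrically $\beta$-mixing, and $(H_1)$ and $(H_6)$ hold at almost every curve.*

Assume (i). By Lemmas 1 and 3, condition (b) of Lemma 4 holds for some $M$. Hence $\pi_k(E_M)>0$ for some $k\ge M$. By Lemma 1, this $\pi_k$ is not singular with respect to $\nu$, and Lemma 5 gives (iii). Lemma 6 shows that (iii) implies (ii) and the mixing property. Clearly (ii) implies (i). □

#### 3.3.2. The Joint Assumption Alone

**Theorem 2.** *Consider an autoregressive design, and let $\mathcal E$ be the set of $w\in\Sigma$ such that $(H_6)$ holds at $F(w)$.*

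*(a) If $\nu$ has a density on $\mathbb R^p$, then $\nu(\mathcal E)=1$ under $(N)$, and $\nu(\mathcal E)=0$ otherwise.*

*(b) If $p=1$ and $(N)$ fails, then $\mathcal E$ is meager in $\Sigma$.*

*(c) Suppose that $p=1$, that $\varepsilon_0$ takes finitely many values, and that distinct values of $Z_k$ differ by at least $c_0|\rho|^k$ for some $c_0>0$ and all $k$. Then $\nu(\mathcal E)=0$.*

Part (c) covers two-valued innovations with $|\rho|\le1/2$, as in [4]. It also covers bounded integer-valued innovations when $1/\rho$ is an integer, as in [1].

**Proof of Theorem 2.** In (a), if $\nu(\mathcal E)>0$, Lemmas 1 and 4 show that some $\pi_k$ has a nonzero part that is absolutely continuous with respect to $\nu$. As $\nu$ has a density, $(N)$ follows. The converse is Lemma 6.

In (b), suppose that $\mathcal E$ is not meager. Then one of the closed sets $E_M$ contains $O\cap\Sigma$ for an open set $O$ meeting $\Sigma$. Since $\pi_k(\Sigma)=1$, weak convergence gives $\liminf_k\pi_k(E_M)\ge\nu(O)>0$. Lemmas 1 and 5 then give $(N)$.

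Part (c) follows from Lemma 1 and the next result.

**Lemma 7.** *Under the conditions of (c), $\nu(E_M)=0$ for every $M$.* □

The null sets in Theorems 1 and 2 need not be empty. Call the scalar design with $\rho=1/2$ and $\varepsilon_0$ uniform on $\{0,1/2\}$ the *dyadic design*. Here $\nu$ is uniform on $[0,1]$, and $\pi_k$ is uniform on the points $i/(2^k-1)$, $0\le i<2^k$. These points differ from $1/2$ by odd multiples of $1/(2^{k+1}-2)$, so $\pi_k(b(1/2,r))\le4r$. By (4), $(H_6)$ holds at $F(1/2)$, where $(H_1)$ also holds.

#### 3.3.3. The Size of the Failure

**Theorem 3.** *For every scalar autoregressive design and every $\eta>0$, at almost every curve,*

$$R_s(\theta)=O\big(\log^{1+\eta}(1/\theta)\big).$$

*For the dyadic design, $\limsup_{\theta\to0}R_s(\theta)/\log(1/\theta)=\infty$ at almost every curve.*

The first statement needs neither $(H_1)$ nor separation. The second is a standard recurrence estimate of the type found in [12]. We include it to show that the exponent is sharp.

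**Proof of Theorem 3.** Put $L=4/(1-|\rho|)$ and

$$\Gamma_{n,k}(w)=\frac{\sup\{\nu(\bar b(x,L|\rho|^{n+k})):\ |x-w|\le2|\rho|^n\}}{\nu(b(w,|\rho|^{n+1}))}.$$

We need the following estimate.

**Lemma 8.** *For all $n,k\ge1$, $\int\Gamma_{n,k}\,d\nu\le Cq^k$.*

For $\nu$-almost every $w$ there is $C_w<\infty$ such that, for all $n,k\ge1$, all open intervals $J\ni w$ and all $r\le1$,

$$\pi_k(J)\le C_wk^{1+\eta}\nu(J),\qquad k^{1+\eta}\Gamma_{n,k}(w)\le C_wn^{1+\eta},\qquad \nu(b(w,r))\ge r/C_w.\tag{6}$$

The first bound is the maximal inequality recalled in Appendix A, applied to the finite measure $\sum_kk^{-1-\eta}\pi_k$. The second holds because $\sum_{n,k}(k/n)^{1+\eta}\Gamma_{n,k}$ is integrable. The third is (A1).

Let $D=D_w(\theta)$ and $r=c\theta$, and choose $n$ with $|\rho|^{n+1}\le r<|\rho|^n$. We have

$$Y_k-W_k=\frac{\rho^k(W_k-W_0)}{1-\rho^k}.$$

So if $W_0,W_k\in D$, then $Y_k$ lies in the open $L|\rho|^kr$-neighborhood $D'$ of $D$. Also $\nu(D')\le(1+2\Gamma_{n,k}(w))\nu(D)$. By independence and (6),

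$$\frac{\mathbb P(W_0,W_k\in D)}{\nu(D)^2}\le\frac{\pi_k(D')}{\nu(D)}\le C_wk^{1+\eta}+2C_w^2n^{1+\eta}.$$

By Lemma 2, the left side is also at most $1+CC_w^2q^kr^{-2}$. This is bounded for $k>C_1n$ if $C_1$ is large enough. Thus $R_s(\theta)=O(n^{1+\eta})$, which is the first statement.

For the dyadic design, fix $M\ge1$ and put $l(k)=\lceil\log_2(Mk)\rceil$. Take $k_1$ so large that $1\le l(k)\le k$ for $k\ge k_1$, and set $k_{i+1}=k_i+l(k_i)$. Then $k_i=O(i\log i)$. Given the first $k_i$ binary digits of $w$, the next $l(k_i)$ digits repeat the first $l(k_i)$ with probability at least $1/(2Mk_i)$. By Lévy's conditional Borel–Cantelli lemma, this happens infinitely often for almost every $w$.

At such an index, write $k=k_i$ and $r=2^{1-k-l(k)}$. The ball $b(w,r)$ contains an atom of $\pi_k$ of mass $2^{-k}$. Inequality (3) gives $R_s(2r/c)\ge2^{l(k)}/16\ge Mk/16$, while $\log(1/r)\sim k\log2$. Since $M$ is arbitrary, the second statement follows. □

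## 4. Application

### 4.1. Confidence Bounds

The failure of $(H_6)$ need not invalidate the normal approximation. When the responses are conditionally independent, as in the simulation of [1], a routine conditioning argument applies at every curve of the support.

**Proposition 1.** *Consider a scalar autoregressive design. Suppose that, given $(S_k)$, the $T_k$ are independent with densities $g^{S_k}$. Fix $s\in F(\Sigma)$ and $t$ with $g^s(t)>0$ and $G^s(t)<1$. Assume the following.*

- *The density $g^s$ is $C^2$ near $t$. For some $\gamma_1>0$ and all $(s',v)$ near $(s,t)$, we have $|g^{s'}(v)-g^s(v)|+|G^{s'}(v)-G^s(v)|\le Cd(s,s')^{\gamma_1}$.*
- *The kernel $K$ lies between two positive constants on $[0,1)$ and vanishes elsewhere. The distribution function $H$ has a bounded, even, compactly supported density $H'$.*
- *The bandwidths tend to zero and, with $\phi=\phi_s(\theta_K)$,*

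$$n\phi/\log n\to\infty,\qquad n\theta_H\phi\to\infty,\qquad n\theta_H\phi\,(\theta_K^{\gamma_1}+\theta_H^2)^2\to0.$$

*Then $(\widehat\lambda^s(t)-\lambda^s(t))/\widehat\sigma_n$ converges in law to $\mathcal N(0,1)$, where*

$$\widehat\sigma_n^2=\frac{\widehat\lambda^s(t)}{1-\widehat G^s(t)}\cdot\frac{\sum_iK_i^2}{\theta_H(\sum_iK_i)^2}\int H'(v)^2\,dv .$$

Thus $\widehat\lambda^s(t)\pm z_{1-\alpha/2}\widehat\sigma_n$ has asymptotic level $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.

### 4.2. Simulation Designs

The curves in [1] are $F(w)(u)=\cos(wu)+\sin(w+u)+0.7wu$ for $u\in[0,\pi]$, compared through the $L^2$ distance between their derivatives. We may therefore identify $F(w)$ with

$$f_w(u)=0.7w-w\sin(wu)+\cos(w+u)\in L^2[0,\pi].$$

This is a $C^1$ embedding:

- It is injective, because the analytic continuation of $f_w$ to $\mathbb R$ has mean value $0.7w$.
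- It is proper, because $\int_0^\pi f_w=0.7\pi w+O(1)$.
- Its derivative in $w$ is nonzero, because it is an analytic function of $u$ that is unbounded on $\mathbb R$ if $w\ne0$ and equals $0.7-\sin u$ if $w=0$.

With $\rho=0.1$ and binomial innovations, $Z_k\in10^{1-k}\mathbb Z$. Theorem 2(c) gives the following.

**Corollary 1.** *For the simulation design of [1], $(H_6)$ fails at almost every curve.*

By Theorem 1, no other nonzero coefficient or square-integrable innovation law gives a non-mixing design that satisfies both assumptions with positive probability. Adding a second autoregression does. Let $X_k$ be uniform on $\{0,1\}$, $X'_k$ uniform on $\{0,1,2\}$ and $\xi_k$ standard normal, all independent. Define stationary sequences by

$$U_k=\frac{U_{k-1}+X_k}{2},\qquad V_k=\frac{V_{k-1}+X'_k}{3},\qquad \widetilde W_k=U_k+V_k .$$

**Theorem 4.** *Let $F:\mathbb R\to\mathcal H$ be a $C^1$ embedding whose coordinates in some orthonormal basis are nondecreasing on $[0,2]$, with summable Lipschitz constants there. Let $m$ be nondecreasing and Lipschitz. Put $S_k=F(\widetilde W_k)$ and $T_k=m(\widetilde W_k)+\xi_k$. Then $(H_5)$ holds, and $(H_1)$ and $(H_6)$ hold at $F(w)$ for every $w\in(0,2)$. The sequence $(S_k)$ is not strongly mixing.*

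## 5. Conclusion and Some Perspectives

For curves driven by a scalar AR(1) process, the assumptions $(H_1)$ and $(H_6)$ can hold with positive probability only if the process is geometrically $\beta$-mixing. A logarithmic relaxation of $(H_6)$ holds almost everywhere for the whole class. The unrelaxed assumptions do admit non-mixing examples, such as the one in Theorem 4.

Two questions remain open. We do not know whether $(H_1)$ can be removed from Theorem 1 for every singular marginal law; Theorem 2 does so under separation, and in general only in the sense of category. Our covering argument is also finite-dimensional, and it would be interesting to know whether $(H_6)$ forces mixing for Hilbertian autoregressions of infinite rank.

## Appendix A

We use the differentiation theory of measures [14, Chapter 2]. For locally finite Borel measures $\sigma,\tau$ on $\mathbb R^p$, the ratio $\sigma(\bar b(w,r))/\tau(\bar b(w,r))$ has a finite limit as $r\to0$ for $\tau$-almost every $w$. It tends to infinity almost everywhere for the part of $\sigma$ that is singular to $\tau$. Also, $\tau$-almost every point of a Borel set is a $\tau$-density point of that set. Taking Lebesgue measure for $\sigma$ gives

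$$\liminf_{r\to0}r^{-p}\,\tau(b(w,r))>0\quad\text{for }\tau\text{-almost every }w.\tag{A1}$$

On the line we also use the maximal inequality

$$\tau\Big\{w:\ \sup_{J\ni w}\frac{\sigma(J)}{\tau(J)}>x\Big\}\le\frac{2\sigma(\mathbb R)}{x},$$

where $J$ ranges over open intervals. It holds because every finite family of intervals has a subfamily with the same union that covers no point more than twice.

**Proof of Lemma 1.** Let $D=D_w(2r/c)$, so that $b(w,2r)\subset D\subset b(w,2\Lambda r)$. Choose $k_0$ with $(2\Lambda+1)\|A^k\|\le1$ for $k\ge k_0$. If $Y_k\in b(w,r)$ and $W_0\in D$, then (2) gives $|W_k-w|<2r$. Hence

$$\pi_k(b(w,r))\,\nu(D)\le\mathbb P(W_0,W_k\in D)\le R_s(2r/c)\,\nu(D)^2,$$

which proves (3). Inequality (4) follows from (1), the independence of $Y_k$ and $W_0$, and the identity

$$Y_k-w=(\mathrm{Id}-A^k)^{-1}\{(W_k-w)-A^k(W_0-w)\}.$$

The mass of an open ball is lower semicontinuous in its center, and that of a closed ball is upper semicontinuous. So $E_M$ is closed.

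Let $k\ge M$. For $\pi_k$-almost every $w$ there are radii $r_n\to0$ with

$$\pi_k(b(w,2Mr_n))\le(2M)^{p+1}\pi_k(b(w,r_n)).$$

Indeed, otherwise $\pi_k(b(w,r))=O(r^{p+1})$, contrary to (A1). If such a point lies in $E_M$, then $\pi_k(\bar b(w,Mr_n))/\nu(\bar b(w,Mr_n))$ stays bounded. The part of $\pi_k$ singular to $\nu$ therefore gives no mass to $E_M$. □

**Proof of Lemma 2.** Let $W'$ have law $\nu$ and be independent of the process. Then $Q(r)^2\le\mathbb P(|W_0-W'|\le2r)$. The difference $W_0-W'$ has the law of $\sum_{j\ge0}\rho^j\tilde\varepsilon_j$, where the $\tilde\varepsilon_j$ are independent copies of the symmetric variable $\varepsilon_0-\varepsilon_1$.

Choose $\delta>0$ with $p_0=\mathbb P(\delta\le|\tilde\varepsilon_0|\le2\delta)>0$, and an integer $l$ with $|\rho|^l\le1/5$. Call $j\in\{0,l,\dots,(n-1)l\}$ good if $\delta\le|\tilde\varepsilon_j|\le2\delta$. Condition on everything except the signs at the good indices. Two sign patterns that first differ at $j$ give sums at distance at least

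$$2|\rho|^j\Big(\delta-2\delta\sum_{i\ge1}5^{-i}\Big)=\delta|\rho|^j\ge5\delta|\rho|^{nl}.$$

So at most one pattern gives a sum of modulus at most $2\delta|\rho|^{nl}$. Averaging yields $Q(\delta|\rho|^{nl})^2\le(1-p_0/2)^n$, which proves the first claim.

The variable $W_k^*=Z_k+\rho^kW'$ has law $\nu$ and is independent of $W_0$. The absolute covariance is thus at most

$$\mathbb P(\mathbf 1_D(W_k)\ne\mathbf 1_D(W_k^*))\le2Q(|\rho|^{k/2})+\mathbb P(|W_0-W'|>|\rho|^{-k/2})\le Cq^k.\qquad\square$$

**Proof of Lemma 3.** The function $\beta_s$ is monotone and multiplicative. Hence $\beta_s(u)=u^a$ on $(0,1)$ for some $a=a(w)\in[0,\infty]$, and $\log\phi_s(\theta)/\log\theta\to a$. Lemma 2 and (A1) give $\gamma\le a\le1$ at almost every point under consideration. At these points, the description of $D_w(\theta)$ in Section 2 gives $\nu(b(w,r))\sim\phi_s(\|F'(w)\|r)$. Therefore

$$\frac{\nu(b(w,ur))}{\nu(b(w,r))}\to u^{a(w)}\quad\text{as }r\to0,\text{ for every }u>0.\tag{A2}$$

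It remains to show that the share of each half of $b(w,r)$ stays bounded away from zero.

By the theorems of Egorov and Lusin, it suffices to treat a $\nu$-density point $w$ of a compact set $E'$ on which $a$ is continuous and (A2) is uniform for $u=1/2$. Suppose that $\nu((w,w+r_n))/\nu(b(w,r_n))\to0$ for some $r_n\to0$. The other half is treated symmetrically.

Restrict $\nu$ to $b(w,r_n)$, normalize it, and map it by $x\mapsto(x-w)/r_n$. By (A2), these measures converge weakly to the atomless law $\tau$ on $[-1,0]$ given by $\tau([-u,0])=u^a$.

The law $\tau$ charges every neighborhood of $-1/4$, and $w$ is a density point of $E'$. So there are $w_n\in E'$ with $(w_n-w)/r_n\to-1/4$. Applying the uniform form of (A2) at $w_n$ gives

$$\tau(b(-1/4,v))=2^{-a}\,\tau(b(-1/4,2v)),\qquad0<v\le1/4 .$$

Letting $v\to0$ gives $a=1$, because $\tau$ has a positive continuous density near $-1/4$. Then $v=1/4$ gives $1/2=3/8$, a contradiction. □

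**Proof of Lemma 4.** In case (a), $\nu(\bar b(w,r))=O(r^p)$ for $\nu$-almost every $w$. In either case we can thus choose a compact set $E\subset E_M$ with $\nu(E)>0$, and constants $C,r_0$, such that for all $w\in E$, $k\ge M$ and $r\le r_0$,

$$\pi_k(b(w,r))\le\begin{cases}Cr^p&\text{in case (a)},\\ C\min\{\nu((w-r,w)),\,\nu((w,w+r))\}&\text{in case (b)}.\end{cases}\tag{A3}$$

For $\delta<r_0/2$ let $O_\delta=\{x:0<\operatorname{dist}(x,E)<\delta\}$. These bounded sets decrease to the empty set as $\delta\to0$. We claim that

$$\lim_{\delta\to0}\ \sup_{k\ge M}\pi_k(O_\delta)=0.\tag{A4}$$

In case (a), the $5r$-covering lemma gives points $x_i\in O_\delta$, with $\delta_i=\operatorname{dist}(x_i,E)$, such that the balls $b(x_i,\delta_i/5)$ are disjoint and the balls $b(x_i,\delta_i)$ cover $O_\delta$. The small balls lie in $O_{2\delta}$. Each large ball lies in a ball of radius $2\delta_i$ centered in $E$. By (A3),

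$$\pi_k(O_\delta)\le C\sum_i\delta_i^p\le C\,\mathrm{Leb}(O_{2\delta}).$$

In case (b), for each component $(x,y)$ of $\mathbb R\setminus E$ put $\ell=\min(\delta,y-x)$. Take the intervals $(x,x+\ell)$ and $(y-\ell,y)$ attached to its finite endpoints. These intervals lie in $O_\delta$ and cover each of its points once or twice. By (A3), $\pi_k(O_\delta)\le2C\nu(O_\delta)$. This proves (A4) in both cases.

The set $E\cup O_\delta$ is open, so weak convergence gives $\liminf_k\pi_k(E\cup O_\delta)\ge\nu(E)$. With (A4), this yields $\liminf_k\pi_k(E)\ge\nu(E)>0$. □

**Proof of Lemma 5.** It suffices to prove that $\nu$ has a density. By Lemma 2, $\nu$ has no atoms. So $\pi_k$ is not discrete, and neither is the law $\mu$ of $\varepsilon_0$. In this proof hats denote characteristic functions.

*Step 1: $\hat\nu$ vanishes at infinity.* Put $\kappa=1/|\rho|$, so that $|\hat\nu(x)|=\prod_{j\ge0}|\hat\mu(\kappa^{-j}x)|$. Suppose that $|\hat\nu(x_n)|\ge\delta>0$ with $x_n\to\infty$. Write $x_n=t_n\kappa^{m_n}$ with integers $m_n$ and $t_n\in[1,\kappa]$, and pass to a subsequence with $t_n\to t$. Then $\prod_{j=0}^J|\hat\mu(t\kappa^j)|\ge\delta$ for every $J$. Hence

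$$\sum_{j\ge0}\mathbb E\big[1-\cos(t\kappa^j(\varepsilon_0-\varepsilon_1))\big]=\sum_{j\ge0}\big(1-|\hat\mu(t\kappa^j)|^2\big)<\infty .$$

So $t(\varepsilon_0-\varepsilon_1)/(2\pi)$ belongs almost surely to the set $P=\{x:\operatorname{dist}(x\kappa^j,\mathbb Z)\to0\}$.

This set is countable. Indeed, if $x\in P$ and $n_j$ is an integer nearest to $x\kappa^j$, then $|n_{j+1}-\kappa n_j|<1/2$ from some index $j_0$ on. The pair $(j_0,n_{j_0})$ then determines all later $n_j$, and hence $x=\lim_jn_j\kappa^{-j}$. Thus $\varepsilon_0-\varepsilon_1$ is discrete. By Fubini's theorem so is $\varepsilon_0$, a contradiction.

*Step 2: $\nu$ has a density.* Trigonometric polynomials are dense in $L^1(\nu)$. By Step 1, the Fourier transform of every finite measure absolutely continuous with respect to $\nu$ therefore vanishes at infinity. The hypothesis then lets us write the law of $Z_k$ as $p_0\sigma+(1-p_0)\tau$, where $p_0>0$, $\sigma$ and $\tau$ are probability laws, and $\hat\sigma$ vanishes at infinity.

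Now $\nu$ is the law of $\sum_{j\ge0}\rho^{jk}Z^{(j)}$, with independent copies $Z^{(j)}$ of $Z_k$. Generate each copy by first choosing between $\sigma$ and $\tau$, and let $\mathcal J$ be the set of indices at which $\sigma$ is chosen. Given $\mathcal J$, the characteristic function of the sum is bounded in modulus by $\prod_{j\in\mathcal J}|\hat\sigma(\rho^{jk}x)|$.

Fix $\delta>0$ and choose $x_0$ with $|\hat\sigma|\le\delta$ outside $[-x_0,x_0]$. By the strong law of large numbers, the number of $j\in\mathcal J$ with $|\rho^{jk}x|>x_0$ is almost surely asymptotic to $p_0\log|x|/(k\log\kappa)$ as $|x|\to\infty$. For small enough $\delta$, the product is therefore $O(|x|^{-2})$. Almost all the conditional laws have densities, and so does their mixture $\nu$. □

**Proof of Lemma 6.** The mixing statement is classical; compare [8]. We give the argument because we also need it for $\pi_k$.

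Suppose that $Z_{m_0}$ has an absolutely continuous component, and put $m=2m_0$. Since $A$ is invertible, the law of $Z_m$ dominates the convolution of two nonzero, nonnegative, bounded integrable functions. Such a convolution is continuous. So the law of $Z_m$ equals $p_0\sigma+(1-p_0)\tau$, where $p_0>0$ and $\sigma$ is uniform on a ball.

Split the series $\sum_{i\ge0}A^i\varepsilon_{-i}$ into blocks of $m$ terms, and generate each block by first choosing between $\sigma$ and $\tau$. Let $J\ge0$ be the first block at which $\sigma$ is chosen; it has a geometric law. Given $J=j$, the series contains an independent summand $A^{jm}\zeta$ with $\zeta\sim\sigma$. Hence $\nu$ has a density $f$.

Represent $Z_k$ in law by the first $k$ terms of the series. For $k\ge2m$ and $jm\le k/2$, given $J=j$, we have $Z_k=X+A^{jm}\zeta$ with $X$ independent of $\zeta$ and $|X|\le|Z_k|+C$. With $\Delta=A^k(\mathrm{Id}-A^k)^{-1}$,

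$$Z_k+A^kx=X+A^{jm}(\zeta+A^{k-jm}x),\qquad Y_k=X+A^{jm}(\zeta+\Delta\zeta+A^{-jm}\Delta X).$$

The norms of $A^{k-jm}$, $\Delta$ and $A^{-jm}\Delta$ are at most $Cq^k$. Because $\zeta$ is uniform on a ball, the total variation distance between the laws of $\zeta$ and $\zeta+\Delta\zeta+v$ is at most $C(\|\Delta\|+|v|)$. Conditioning on $(J,X)$ and adding $\mathbb P(Jm>k/2)$, we obtain

$$d_{TV}(Z_k+A^kx,\,Z_k)\le Cq^k(1+|x|),\qquad d_{TV}(Y_k,Z_k)\le Cq^k .$$

Integrating the first bound in $x$ gives $d_{TV}(\nu,Z_k)\le Cq^k$. Therefore

$$\int d_{TV}(Z_k+A^kx,\,\nu)\,\nu(dx)\le Cq^k,\qquad d_{TV}(\pi_k,\nu)\le Cq^k.$$

The integral is the $\beta$-mixing coefficient at lag $k$ of the stationary Markov chain $(W_k)$ [17].

The second bound shows that $\Pi=\nu+\sum_k|\pi_k-\nu|$ is a finite measure, and it dominates every $\pi_k$. For $\nu$-almost every $w$, we have $\Pi(b(w,r))=O(r^p)$, and $w$ is a Lebesgue point of $f$ with $f(w)>0$. At such a point,

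$$\phi_s(\theta)\sim f(w)\,\mathrm{Leb}(D_w(\theta))\sim C_w\theta^p\quad\text{with }C_w>0.$$

This gives $(H_1)$, and (4) gives $(H_6)$. □

## Appendix B

**Proof of Lemma 7.** Choose $x_0$ with $\Sigma\subset[-x_0,x_0]$. For each value $z$ of $Z_k$, put

$$p_k(z)=\mathbb P(Z_k=z),\qquad p_k^*(z)=\mathbb P\big(|Z_k-z|\le(2x_0+1)|\rho|^k\big).$$

By separation, $\sum_zp_k^*(z)\le N$ for a constant $N$ independent of $k$. Suppose that $\nu(E_M)>0$ and set $L=2N/\nu(E_M)$. Markov's inequality gives

$$\mathbb P\big(p_k^*(Z_k)>Lp_k(Z_k)\big)\le\nu(E_M)/2.\tag{A5}$$

By Lemma 2, we can choose $\delta\le1/M$ with $MLQ(M\delta)<1$. Since $\Sigma$ is compact, $\kappa=\inf_{y\in\Sigma}\nu(b(y,\delta))$ is positive.

Put $h_k(z)=\nu\{x:z+\rho^kx\in E_M\}$. Then $h_k(Z_k)$ has the law of $\mathbb P(W_0\in E_M\mid\varepsilon_0,\dots,\varepsilon_{1-k})$. By martingale convergence, the latter tends almost surely to $\mathbf 1_{E_M}(W_0)$. In view of (A5), for some $k\ge M$ there is a value $z$ of $Z_k$ with

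$$h_k(z)>1-\kappa,\qquad p_k^*(z)\le Lp_k(z).$$

The point $y=z/(1-\rho^k)$ lies in $\Sigma$. So there is $x\in\Sigma\cap b(y,\delta)$ with $w=z+\rho^kx\in E_M$. With $r=\delta|\rho|^k$, we have $|w-y|=|\rho|^k|x-y|<r$.

Only values of $Z_k$ within $(2x_0+1)|\rho|^k$ of $z$ can place $W_k$ in $\bar b(w,Mr)$. Each does so with conditional probability at most $Q(M\delta)$. Consequently

$$p_k(z)\le\pi_k(b(w,r))\le M\nu(\bar b(w,Mr))\le MQ(M\delta)\,p_k^*(z)<p_k(z),$$

a contradiction. □

**Proof of Lemma 8.** Partition $\mathbb R$ into half-open intervals $J$ of length $|\rho|^{n+1}$. For $w\in J$, the denominator of $\Gamma_{n,k}(w)$ is at least $\nu(J)$. Hence

$$\int\Gamma_{n,k}\,d\nu\le\sum_J\ \sup_{\operatorname{dist}(x,J)\le2|\rho|^n}\nu(\bar b(x,L|\rho|^{n+k})).$$

Since $W_n=Z_n+\rho^nW_0$,

$$\nu(\bar b(x,L|\rho|^{n+k}))=\mathbb E\,\nu\big(\bar b(\rho^{-n}(x-Z_n),L|\rho|^k)\big).$$

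For the points $x$ in the supremum, the ball on the right lies in the interval

$$J^*=\{\rho^{-n}(y-Z_n):\ \operatorname{dist}(y,J)\le(2+L)|\rho|^n\}.$$

The $J^*$ are translates, with step $|\rho|$, of an interval of fixed length. For $N\ge1$, at most $CN$ of them meet $[-N,N]$. The $\nu$-masses of the others sum to at most $C\,\mathbb P(|W_0|>N)\le C/N$. Thus

$$\int\Gamma_{n,k}\,d\nu\le\mathbb E\sum_J\min\{Q(L|\rho|^k),\nu(J^*)\}\le C\big(N|\rho|^{k\gamma}+N^{-1}\big).$$

Take $N=|\rho|^{-k\gamma/2}$. □

**Proof of Proposition 1.** Let $N_n$ be the number of $i\le n$ with $S_i\in B(s,\theta_K)$. By Lemma 2,

$$\mathrm{Var}(N_n)\le n\phi+2n\sum_{k\ge1}\min(\phi,Cq^k)=O\big(n\phi\log(e/\phi)\big)=o\big((n\phi)^2\big).$$

So $N_n/(n\phi)\to1$ in probability. By arguing along subsequences, we may assume that this convergence is almost sure.

Condition on the covariates. The nonzero weights $K_i/\sum_jK_j$ are of exact order $1/N_n$. Thus $\widehat g^s(t)$ is a sum of independent terms bounded by $C/(N_n\theta_H)$. Its mean is $g^s(t)+O(\theta_K^{\gamma_1}+\theta_H^2)$, and its variance is

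$$v_n\sim g^s(t)\,\frac{\sum_iK_i^2}{\theta_H(\sum_iK_i)^2}\int H'(v)^2\,dv\asymp\frac1{N_n\theta_H}.$$

Both the bias and the bound on the terms are $o(\sqrt{v_n})$. By Lindeberg's theorem, $(\widehat g^s(t)-g^s(t))/\sqrt{v_n}$ is asymptotically standard normal. Moreover,

$$\widehat G^s(t)-G^s(t)=O(\theta_K^{\gamma_1}+\theta_H^2)+O_{\mathbb P}(N_n^{-1/2})=o_{\mathbb P}(\sqrt{v_n}).$$

Slutsky's lemma gives the conditional limit, and dominated convergence removes the conditioning. □

**Proof of Theorem 4.** *Assumption $(H_5)$.* The variables $\widetilde W_k$ and all coordinates of $(S_k,T_k)$ are nondecreasing functions of the independent variables $X_j,X'_j,\xi_j$. They are therefore associated [18]. Square-integrable associated variables are quasi-associated [19, Chapter 1]. In particular, for Lipschitz $f_1,f_2$ and $k\ge1$,

$$|\mathrm{Cov}(f_1(\widetilde W_0),f_2(\widetilde W_k))|\le\mathrm{Lip}(f_1)\,\mathrm{Lip}(f_2)\,\mathrm{Cov}(\widetilde W_0,\widetilde W_k).$$

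The last covariance equals $(2^{-k}+3^{-k})/12$. Summing over coordinates gives $(H_5)$.

*Assumption $(H_1)$.* The variables $U_0$ and $V_0$ are independent and uniform on $[0,1]$. So $\widetilde W_0$ has a continuous density that is positive on $(0,2)$. For $w\in(0,2)$ and $s=F(w)$, this gives $\phi_s(\theta)\sim C_w\theta$ with $C_w>0$.

*Assumption $(H_6)$.* We have

$$\widetilde W_k=2^{-k}(U_0+I)+3^{-k}(V_0+J),$$

where $I$ and $J$ are uniform on $\{0,\dots,2^k-1\}$ and $\{0,\dots,3^k-1\}$, and $I,J,U_0,V_0$ are independent. Given $(I,J)=(i,j)$, the pair $(\widetilde W_0,\widetilde W_k)$ is uniform on a parallelogram of area $2^{-k}-3^{-k}$.

A point $(x,y)$ can lie in this parallelogram only if $0\le y-2^{-k}i-3^{-k}j\le2^{-k}+3^{-k}$. For each $j$, at most two values of $i$ qualify. The joint density of $(\widetilde W_0,\widetilde W_k)$ is therefore at most

$$\frac{2\cdot3^k\cdot6^{-k}}{2^{-k}-3^{-k}}=\frac{2}{1-(2/3)^k}\le6$$

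for every $k\ge1$. Together with $\phi_s(\theta)\sim C_w\theta$, this gives $(H_6)$.

*Failure of mixing.* The recursions give $6\widetilde W_{k+1}-2\widetilde W_k\equiv U_k\pmod1$, and $2^{k+1}U_k\equiv U_{-1}\pmod1$ for $k\ge0$. Since $F$ is an embedding, $U_{-1}$ is almost surely a function of $(S_{-1},S_0)$ and also a function of $(S_k,S_{k+1})$. The event $\{U_{-1}\le1/2\}$ shows that the strong mixing coefficient equals $1/4$ at every lag. □
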